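# A Compactness Proof of Consistency in Deep Generative Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the consistency theorem of Zhou, Su, Liu, Jiao, Zhao and Huang (2022) for generative estimators of conditional hazard and survival functions. The idea is to apply the Arzelà–Ascoli theorem to the fitted generators themselves and to show that every limit generates the true conditional law. One argument covers both the estimators and their Monte Carlo versions, and it strengthens convergence in probability to almost sure convergence. It uses no error bound for generative adversarial networks, no entropy estimate and no exponential inequality. We also examine the scope of the original hypotheses and improve the accompanying rate from logarithmic to polynomial for normal or uniform noise.

*Keywords:* censored data, conditional generator, Kaplan–Meier estimator, weak convergence.

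## 1. Introduction

Estimating how a lifetime depends on covariates is a basic problem in the analysis of censored data. The model of Cox (1972) makes it tractable by prescribing the form of the hazard. Generative methods instead train a neural network to simulate from a conditional law; recent examples are Kim, Wang and Lu (2025) and Pathak et al. (2026).

Zhou et al. (2022), cited below as [Z], fit a conditional Wasserstein generator to the observed time and censoring indicator. They then apply the Nelson–Aalen and Kaplan–Meier formulas to its output. Their main result, Theorem 3.2 of [Z], states that these estimators are uniformly consistent.

Their proof, the only one we know of, starts from an error bound of Liu et al. (2021) for joint laws. It reaches conditional laws one test function at a time, through subsequences, an $L^2$ estimate and a covering argument. Atoms are treated by a transformation of Major and Rejtő (1988) and a second generator. The Monte Carlo error requires separate exponential bounds.

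Our proof rests on the fact that the fitted generators share a Lipschitz constant. They therefore converge along subsequences, and single ReLU units, used as discriminators, identify the law generated by each limit. The hazard is the expectation of a bounded ratio, so its convergence follows from dominated convergence.

Several ingredients have precedents. Equicontinuity as a route from joint to conditional convergence appears in Sweeting (1989), and [Z] apply Arzelà–Ascoli to conditional means. Biau, Sangnier and Tanielian (2021) use compactness of generator classes. Our interpolation lemma follows the block constructions of Shen, Yang and Zhang (2019), Daubechies et al. (2022) and Yang, Li and Wang (2022). Inequality (3.2), which is needed only for the rate, is an analogue of one of Blanchet et al. (2024). We prove the versions we need.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples concerning the hypotheses, and Section 5 concludes. The proofs are in Section 6.

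## 2. The generative estimator

Let $T$ and $C$ be nonnegative survival and censoring times, and let $X\in\mathbb R^d$ be a covariate with support $\mathcal X$. We observe $X$ and $Z=(Y,\Delta)$, where $Y=\min(T,C)$ and $\Delta=1\{T\le C\}$. Write $P^x$ for the law of $Z$ given $X=x$. Write $\Lambda^x$ and $S^x$ for the conditional cumulative hazard and survival functions of $T$.

**Assumption 1.** Given $X$, the times $T$ and $C$ are independent.

Throughout, $\sigma(t)=\max(t,0)$ and $\rho(f)=\int f\,d\rho$. The image of $\rho$ under $g$ is $g_\#\rho$, and $\Rightarrow$ denotes weak convergence.

### 2.1. Fitting the generator

Let $\eta\sim P_\eta$ be a noise vector in $\mathbb R^q$, independent of $(X,Z)$, and let $(\eta_i,X_i,Z_i)$ be independent copies of $(\eta,X,Z)$. Denote the laws of $(X,Z)$ and $(\eta,X)$ by $\mu$ and $\nu$, and their empirical versions by $\mu_n$ and $\nu_n$.

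For $G:\mathbb R^q\times\mathbb R^d\to\mathbb R^2$, put $\bar G(\xi,x)=(x,G(\xi,x))$. The training loss is
$$
\mathcal L_n(G)=\sup_{D\in\mathcal D_n}\{\nu_n(D\circ\bar G)-\mu_n(D)\}.
$$
Here $\mathcal D_n$ consists of the ReLU networks of some width and depth, or of the 1-Lipschitz ones among them. The fitted generator $G_n$ is a measurable function of the first $n$ triples.

Whatever its size, $\mathcal D_n$ contains $\pm\sigma(a^\top w-b)$ for all unit vectors $a$ and real $b$. Hence $\mathcal L_n\ge0$, and each *ramp* $r(w)=\sigma(a^\top w-b)-\sigma(a^\top w-b')$, with $b<b'$, satisfies
$$
|\nu_n(r\circ\bar G)-\mu_n(r)|\le2\mathcal L_n(G).\tag{2.1}
$$
Ramps are bounded and 1-Lipschitz, and $r/(b'-b)\uparrow1\{a^\top w>b\}$ as $b'\downarrow b$. By the Cramér–Wold theorem, their integrals determine a probability law.

### 2.2. The hazard and survival estimators

If $(U,V)$ has law $Q$ on $\mathbb R^2$, put $R_Q(u)=Q(U\ge u)$ and
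$$
\Lambda_Q(t)=\mathbb E\,\frac{1\{0\le U\le t,\ V\ge1/2\}}{R_Q(U)},\qquad
S_Q(t)=e^{-\Lambda_Q^c(t)}\prod_{0\le u\le t}(1-\Lambda_Q\{u\}).\tag{2.2}
$$
Here $\Lambda_Q^c$ is the continuous part of $\Lambda_Q$, and $\Lambda_Q\{u\}$ is its jump at $u$. These are the Nelson–Aalen and Kaplan–Meier formulas, with $V$ rounded to a censoring indicator.

Let $\lambda_m$ be the empirical law of the first $m$ terms of a fresh i.i.d. sequence from $P_\eta$, and let $\lambda_\infty=P_\eta$. For $1\le m\le\infty$, define
$$
Q^x_{nm}=G_n(\cdot,x)_\#\lambda_m,\qquad
\widehat\Lambda^x_{nm}=\Lambda_{Q^x_{nm}},\qquad
\widehat S^x_{nm}=S_{Q^x_{nm}}.
$$
The case $m=\infty$ gives the estimators of [Z], and we then drop the index $m$. Finite $m$ gives their Monte Carlo versions. Limits as $n,m\to\infty$ always allow $m=\infty$.

## 3. Consistency

The remaining assumptions of [Z] are as follows.

**Assumption 2.** There is $\gamma>0$ such that $P(\|(X,Y)\|>t)=O\big(t^{-1}\exp\{-t^{1+\gamma}/(d+2)\}\big)$.

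**Assumption 3.** The law $P_\eta$ has a Lebesgue density.

**Assumption 4.** Estimation is restricted to $[0,\tau]$, and $P(Y>\tau\mid X)>\delta$ almost surely for some $\delta>0$.

Their conditions on the networks are covered by the following one.

**Condition (N).** The generator $G_n$ minimizes $\mathcal L_n$ among pairs of ReLU networks of width $W\ge8$ and depth $L\ge2$, with $W^2L\ge12n$ and outputs clipped at $\pm(1+\log n)$. For every $n$, the weight matrices of each component of $G_n$ satisfy $\prod_{j=0}^L\|V_j\|_2\le K_1$.

In [Z], $W^2L=cqn$ with $12\le c\le384$. The ranges $W\ge8$ and $L\ge2$ are tacit there; they come from the representation lemma of Yang, Li and Wang (2022). We read the weight bound as a hypothesis on the minimizer. The proof in [Z] requires this reading, because it invokes a result on minimization without that bound. If the bound merely restricts the search, the theorem is false (Example 2).

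Most of our argument needs less than (N).

**Condition (L).** For some constant $K$, almost surely, every $G_n$ is $K$-Lipschitz and $\mathcal L_n(G_n)\to0$.

Weak convergence is metrized by
$$
\beta(\rho,\rho')=\sup\{\rho(f)-\rho'(f):\ |f|\le1,\ f\text{ is 1-Lipschitz}\}.
$$
Using another bound on $|f|$, as [Z] do, changes $\beta$ by at most a constant factor.

**Theorem 3.1.** *Assumptions 2 and 3 and Condition (N) imply (L). Under (L), there is a version of $P^x$ such that, almost surely, for every $x\in\mathcal X$,*
$$
\beta(Q^x_{nm},P^x)\to0\qquad\text{as }n,m\to\infty.
$$

The next statement is the main theorem.

**Theorem 3.2.** *Suppose that Assumptions 1–4 and Condition (N) hold. Then, for $P_X$-almost every $x$, almost surely,*
$$
\sup_{0\le t\le\tau}|\widehat\Lambda^x_{nm}(t)-\Lambda^x(t)|\to0
\quad\text{and}\quad
\sup_{0\le t\le\tau}|\widehat S^x_{nm}(t)-S^x(t)|\to0\tag{3.1}
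$$
*as $n,m\to\infty$. The same holds under Assumptions 1 and 4 and Condition (L), provided that for almost every $x$ the conditional law of $T$ has no atom in $[0,\tau]$.*

By dominated convergence, the probability that either supremum exceeds $\varepsilon$, averaged over $x\sim P_X$, tends to zero. For $m=\infty$ this is Theorem 3.2 of [Z], and for finite $m$ it is their Theorem 3.3. Theorem 3.1 likewise gives the convergence assertion of their Theorem 3.1.

Condition (N) is much stronger than it appears. Section 6.3 shows that it forces $Z$ to be a function of $X$. We use this fact only to exclude atoms, and Example 1 shows that some such exclusion is unavoidable.

Condition (L) allows nondegenerate models and constrained training. For instance, suppose that $\mu$ has a finite mean and the discriminators are 1-Lipschitz. Let $G_n$ minimize $\mathcal L_n$ over a class of $K$-Lipschitz maps containing a fixed $G^*$ with $\bar G^*_\#\nu=\mu$. Then $\mathcal L_n(G_n)\le\mathcal L_n(G^*)\to0$ almost surely, since $\mathcal L_n(G^*)$ is at most the 1-Wasserstein distance between two empirical measures of $\mu$.

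The last result is not needed for consistency.

**Theorem 3.3.** *Under (L), there is a constant $c_1=c_1(d,K)$ such that, almost surely,*
$$
\int\beta(Q_n^x,P^x)\,dP_X(x)\le c_1\,\beta\big((\bar G_n)_\#\nu,\mu\big)^{1/2}.\tag{3.2}
$$
*Under Assumptions 2 and 3 and Condition (N), with $\alpha=1/(2d+2q+6)$,*
$$
\mathbb E\int\beta(Q_n^x,P^x)\,dP_X(x)=O\Big(\{n^{-\alpha}+P(\|\eta\|>n^\alpha)\}^{1/2}\Big).\tag{3.3}
$$

Theorem 3.1 of [Z] states the rate $(\log\log n/\log n)^{1/2}$. Bound (3.3) improves on it whenever $\mathbb E\log(1+\|\eta\|)<\infty$, and is polynomial for normal or uniform noise. No tail condition on $\eta$ appears in [Z], but their rate is false without one (Example 3).

## 4. Examples

In each example $d=q=1$, the covariate is uniform on $[0,1]$, and Assumptions 1–4 hold.

**Example 1 (an atom).** Let $\eta$ and $U$ be uniform on $[0,1]$, with $U$ independent of $X$. Take $T=X^2+4\sigma(U-1/2)$, $C=4$ and $\tau=1$. Then $S^x$ drops by $1/2$ at $x^2$.

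A ReLU network $g(\xi,x)$ agrees at each point with one of finitely many affine functions $a\xi+bx+c$. If $a\ne0$, then $P(a\eta+bx+c=x^2)=0$. If $a=0$, the equality holds for at most two values of $x$. So, for all but finitely many $x$, the law of $g(\eta,x)$ has no atom at $x^2$. Consequently *every* ReLU generator has $\sup_{t\le\tau}|\widehat S_n^x(t)-S^x(t)|\ge1/4$ for almost every $x$.

With 1-Lipschitz discriminators, (L) holds for $G_n(\xi,x)=(g_n(x)+4\sigma(\xi-1/2),1)$, where the $g_n$ are increasingly fine piecewise linear interpolants of $x^2$ on $[0,1]$. Thus the proviso in the second part of Theorem 3.2 cannot be dropped.

**Example 2 (the weight bound as a constraint).** Let $\eta$ be uniform on $[0,1]$, and let $T$ be uniform on $[0,4K_1]$ and independent of $X$. Take $C=4K_1$ and $\tau=3K_1$. For each $x$, a generator obeying the weight bound produces times in an interval of length at most $K_1$. Hence $\widehat S_n^x$ is constant on an open subinterval of $[0,\tau]$ of length $K_1$, and its uniform error is at least $1/8$.

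**Example 3 (heavy-tailed noise).** Take $T=1$, $C=2$, $\tau=1/2$ and $P(\eta>t)=(\log\log t)^{-1/4}$ for $t\ge e^e$. Put $M=8^{2n+1}$. For $\xi>0$, define
$$
g_0=M,\qquad g_i=g_{i-1}-\sigma(g_{i-1}-|\xi-\eta_i|)=\min(g_{i-1},|\xi-\eta_i|).
$$
Each step takes two layers of at most eight units, with weights in $\{0,\pm1\}$, so each weight matrix has norm at most 8. The clipped generator $G_n=(1+g_n/M,1)$ has zero loss. It satisfies (N) with $W=8$, $L=2n$ and $K_1=1$.

For $n\ge3$, its first coordinate equals 2 outside a set of length at most $2nM$. The density of $\eta$ is decreasing on its support, so testing against $\min(1,|y-1|)$ gives
$$
\beta(Q_n^x,P^x)\ge P(\eta>e^e+2nM)\sim(\log n)^{-1/4}.
$$

## 5. Conclusion

Convergence of the generated conditional laws needs only a common Lipschitz constant and a vanishing training loss. The size of the generator serves to make the loss vanish, and the size of the discriminator plays no role.

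A fixed Lipschitz constant remains a real restriction, as Stéphanovitch et al. (2022) found for unconditional generators. Even under (L), the true law must have a continuous generator. A censoring indicator that is random given $X$ therefore requires noise with disconnected support. Covering such models with normal noise would need different hypotheses.

## 6. Proofs

Besides the Arzelà–Ascoli and Cramér–Wold theorems, we use three textbook facts about laws on Euclidean space (Dudley, 2002, Chapter 11):

- The metric $\beta$ metrizes weak convergence.
- Empirical laws of an i.i.d. sequence converge weakly to the true law, almost surely.
- Weakly convergent laws can be realized by almost surely convergent random vectors.

### 6.1. Preliminary lemmas

**Lemma 6.1.** *Let $W\ge8$, $L\ge2$, $n>20$ and $W^2L\ge12n$. A ReLU network of width $W$ and depth $L$ can take any prescribed real values at $n$ distinct points.*

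*Proof.* Put $p=\lfloor W/2\rfloor-1$. Then $n\le2p^2\lfloor L/2\rfloor$. For $W\ne9$ this follows from $p^2\ge W^2/8$ and $\lfloor L/2\rfloor\ge L/3$, and for $W=9$ it follows from $L\ge4$. Map the points affinely to distinct positive numbers $t$. After adding dummy points, split them from left to right into $\lfloor L/2\rfloor$ groups, each made of $p$ blocks of $2p$ points.

On a block, write the prescribed values as $y(t)=(y(t)+Mt^2)-Mt^2$. For large $M$, both terms are positive, increasing and convex on the block. For such a function $u$, let $\ell_j$ be the affine function agreeing with it at the $j$th pair of points, and let $\ell_0=0$. On the $i$th pair, $\ell_j-\ell_{j-1}$ is nonnegative for $j\le i$ and nonpositive for $j>i$. Hence $u=\sum_{j=1}^p\sigma(\ell_j-\ell_{j-1})$ on the block.

Any values on a group can thus be written as $\sum_{j=1}^p\{\sigma(a_j)-\sigma(b_j)\}$, where $a_j$ and $b_j$ are affine on each block and zero on earlier groups. All such $a_j,b_j$ are linear combinations of the same $2p$ units $\sigma(t-s)$, with two knots $s$ in the gap before each block. So two layers of $2p$ units produce arbitrary values on a group and zero on earlier groups.

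Treat the groups from left to right, fitting the current residual each time. Two further units per layer carry $t$ and the running sum, shifted to be positive at all the points. ∎

**Lemma 6.2.** *Let $Q_k\Rightarrow Q$, where $Q$ is the law of $(U,V)$ and $V\in\{0,1\}$. Suppose that $Q(U>\tau)>0$ and that $Q(U=t,V=1)=0$ for every $t\in[0,\tau]$. Then $\Lambda_{Q_k}\to\Lambda_Q$ and $S_{Q_k}\to S_Q$ uniformly on $[0,\tau]$.*

*Proof.* Choose $(U_k,V_k)\sim Q_k$ converging almost surely to $(U,V)$, and let $t_k\to t$ in $[0,\tau]$. We claim that
$$
\frac{1\{0\le U_k\le t_k,\ V_k\ge1/2\}}{R_{Q_k}(U_k)}\to\frac{1\{0\le U\le t,\ V=1\}}{R_Q(U)}\quad\text{almost surely.}
$$
If $V=0$ or $U\notin[0,t]$, both sides are eventually zero. Otherwise, almost surely, $U$ avoids $0$, $t$ and the countably many jumps of $R_Q$. The numerator is then eventually 1. The denominator converges because the monotone functions $R_{Q_k}$ converge at all continuity points of $R_Q$.

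The ratios are at most $1/R_{Q_k}(\tau)$, and $\liminf R_{Q_k}(\tau)\ge Q(U>\tau)>0$. Dominated convergence gives $\Lambda_{Q_k}(t_k)\to\Lambda_Q(t)$. As $\Lambda_Q$ is continuous, this is uniform convergence.

In particular, the largest jump $j_k$ of $\Lambda_{Q_k}$ on $[0,\tau]$ tends to zero. Since $0\le e^{-a}-(1-a)\le a^2$ on $[0,1]$, for all $t\le\tau$ we have
$$
|S_{Q_k}(t)-e^{-\Lambda_{Q_k}(t)}|\le\sum_{0\le u\le\tau}\Lambda_{Q_k}\{u\}^2\le j_k\Lambda_{Q_k}(\tau)\to0.
$$
The result follows because $S_Q=e^{-\Lambda_Q}$ on $[0,\tau]$. ∎

### 6.2. Proof of Theorem 3.1

Assume first (N) and Assumptions 2 and 3. The weight bound makes $G_n$ Lipschitz with constant $K=\sqrt2K_1$. Let $E_n=\{\max_{i\le n}Y_i\le1+\log n\}$.

The inputs $(\eta_i,X_i)$ are almost surely distinct. So on $E_n$, for $n>20$, Lemma 6.1 gives a pair of networks sending each input to $Z_i$, and clipping does not change these values. This pair has zero loss, and hence so does the minimizer. By (2.1),
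$$
\mathcal L_n(G_n)=0\quad\text{and}\quad(\bar G_n)_\#\nu_n=\mu_n\qquad\text{almost surely on }E_n.\tag{6.1}
$$
Assumption 2 gives $P(E_n^c)\le nP(Y>1+\log n)=O(n^{-2})$. The Borel–Cantelli lemma yields (L).

Now assume (L). Fix an outcome at which it holds and at which $\mu_n\Rightarrow\mu$, $\nu_n\Rightarrow\nu$ and $\lambda_m\Rightarrow P_\eta$. We use the following observation. If $\rho_k\Rightarrow\rho$, and uniformly bounded, uniformly Lipschitz functions $f_k$ converge pointwise to $f$, then
$$
|\rho_k(f_k)-\rho(f)|\le O(\beta(\rho_k,\rho))+\rho(|f_k-f|)\to0.\tag{6.2}
$$

The sequence $G_n(0,0)$ is bounded. Otherwise, for some signed coordinate vector $a$, we would have $a^\top G_n\to+\infty$ pointwise along a subsequence. For the ramp $r(x,z)=\min\{1,\sigma(a^\top z-b)\}$, relations (2.1) and (6.2) would then give $\mu(r)=1$. This fails for large $b$.

Take any sequence $n_k,m_k\to\infty$. By Arzelà–Ascoli, after passing to a subsequence, $G_{n_k}$ converges pointwise to a $K$-Lipschitz map $G$. For every ramp $r$, (6.2) and (2.1) give
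$$
\nu(r\circ\bar G)=\lim_k\nu_{n_k}(r\circ\bar G_{n_k})=\lim_k\mu_{n_k}(r)=\mu(r).
$$
Thus $(X,G(\eta,X))$ has the law of $(X,Z)$. Since $\eta$ is independent of $X$, the map $x\mapsto G(\cdot,x)_\#P_\eta$ is a version of $P^x$, and it is $K$-Lipschitz for $\beta$.

Fix one such version once and for all. Any two continuous versions agree on $\mathcal X$, so $G(\cdot,x)_\#P_\eta=P^x$ there, whatever the outcome and the subsequence. For $x\in\mathcal X$ and bounded Lipschitz $h$, (6.2) now gives
$$
Q^x_{n_km_k}(h)=\lambda_{m_k}\big(h\circ G_{n_k}(\cdot,x)\big)\to P_\eta\big(h\circ G(\cdot,x)\big)=P^x(h).
$$
Every sequence $(n_k,m_k)$ has a subsequence with this limit, which proves the theorem. ∎

### 6.3. Proof of Theorem 3.2

By Assumption 1, for almost every $x$,
$$
\begin{aligned}
P^x(Y\in du,\Delta=1)&=P(C\ge u\mid x)\,P(T\in du\mid x),\\
P^x(Y\ge u)&=P(C\ge u\mid x)\,P(T\ge u\mid x).
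\end{aligned}
$$
The common factor is positive on $[0,\tau]$ by Assumption 4, and it cancels in (2.2). So $\Lambda_{P^x}=\Lambda^x$ and $S_{P^x}=S^x$ on that interval. Theorem 3.1 and Lemma 6.2 therefore give (3.1) as soon as
$$
P^x(Y=t,\Delta=1)=0\qquad\text{for all }t\in[0,\tau].\tag{6.3}
$$
This proves the second assertion of the theorem.

For the first, we derive (6.3) from (N). Let $(x,z)$ and $(x,z')$ lie in the support of $\mu$, and let $\xi$ lie in the support of $P_\eta$. Fix $n>20$ with $\log n>\max(\|z\|,\|z'\|)$, and let $0<\varepsilon<1$. With positive probability, all of the following hold:

- $(X_1,Z_1)$ is within $\varepsilon$ of $(x,z)$;
- the other $n-1$ observations are within $\varepsilon$ of $(x,z')$;
- $\eta_1,\dots,\eta_n$ are within $\varepsilon$ of $\xi$.

This event is contained in $E_n$. By (6.1), $Z_1$ and $Z_2$ are then values of $G_n$ at inputs at most $4\varepsilon$ apart. Hence $\|z-z'\|\le(2+4K)\varepsilon$, and letting $\varepsilon\to0$ gives $z=z'$.

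It follows that $P^x$ is a point mass for almost every $x$. By Assumption 4 its time coordinate exceeds $\tau$, so (6.3) holds. ∎

### 6.4. Proof of Theorem 3.3

Put $\psi(x)=\beta(Q_n^x,P^x)$ and $J_n=\beta((\bar G_n)_\#\nu,\mu)$. By Section 6.2, both $Q_n^x$ and $P^x$ are $K$-Lipschitz in $x\in\mathbb R^d$.

Fix $s>0$. For each $v\in s\mathbb Z^d$, choose a 1-Lipschitz $h_v$ with $|h_v|\le1$ and $(Q_n^v-P^v)(h_v)\ge\psi(v)-s$. Interpolate these functions by
$$
f(x,z)=\sum_v\phi_v(x)h_v(z),\qquad\phi_v(x)=\prod_{i=1}^d\sigma(1-|x_i-v_i|/s).
$$
The weights $\phi_v$ sum to one, $|f|\le1$, and $f$ is $(1+2\sqrt d/s)$-Lipschitz. If $\phi_v(x)>0$, then $\|x-v\|\le s\sqrt d$, so
$$
(Q_n^x-P^x)(h_v)\ge\psi(x)-s-4Ks\sqrt d.
$$
Averaging over $v$ and $x$ gives
$$
\int\psi\,dP_X\le(1+2\sqrt d/s)J_n+(1+4K\sqrt d)s.
$$
Letting $s\to\sqrt{J_n}$ and using $J_n\le2$ proves (3.2).

Under the hypotheses of (3.3), relation (6.1) gives, for $n>20$,
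$$
\mathbb EJ_n\le(1+K)\,\mathbb E\beta(\nu_n,\nu)+\mathbb E\beta(\mu_n,\mu)+2P(E_n^c).
$$
We bound the empirical terms by a standard partition argument. Let $\rho$ be $\mu$ or $\nu$; its dimension is at most $k=d+q+2$. Put $R=\lceil n^\alpha\rceil$, and cut the cube $B=\{\|w\|_\infty\le R\}$ into at most $N=(2R^2)^k$ cells $A$ of side $1/R$. Replacing a test function by a constant on each cell, and by zero off $B$, gives
$$
\mathbb E\beta(\rho_n,\rho)\le\frac{2\sqrt k}{R}+2\rho(B^c)+\sum_A\mathbb E|\rho_n(A)-\rho(A)|.
$$
The sum is at most $\sum_A\sqrt{\rho(A)/n}\le\sqrt{N/n}=O(n^{-\alpha})$. Assumption 2 gives $\rho(B^c)\le O(n^{-\alpha})+P(\|\eta\|>n^\alpha)$. Now (3.3) follows from (3.2) and Jensen's inequality. ∎

## References

Biau, G., M. Sangnier and U. Tanielian (2021). Some theoretical insights into Wasserstein GANs. *Journal of Machine Learning Research* 22(119), 1–45.

Blanchet, J., M. Larsson, J. Park and J. Wiesel (2024). Bounding adapted Wasserstein metrics. arXiv:2407.21492.

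Cox, D. R. (1972). Regression models and life-tables. *Journal of the Royal Statistical Society, Series B* 34, 187–220.

Daubechies, I., R. DeVore, S. Foucart, B. Hanin and G. Petrova (2022). Nonlinear approximation and (deep) ReLU networks. *Constructive Approximation* 55, 127–172.

Dudley, R. M. (2002). *Real Analysis and Probability*. Cambridge University Press.

Kim, S., R. Wang and W. Lu (2025). Self-consistent equation-guided neural networks for censored time-to-event data. arXiv:2503.09097.

Liu, S., X. Zhou, Y. Jiao and J. Huang (2021). Wasserstein generative learning of conditional distribution. arXiv:2112.10039.

Major, P. and L. Rejtő (1988). Strong embedding of the estimator of the distribution function under random censorship. *Annals of Statistics* 16, 1113–1132.

Pathak, R., T. Koley, S. Basak, D. Bandyopadhyay and T. Chakraborty (2026). EnSurv: Deep generative survival modeling with application to kidney graft outcomes. arXiv:2611.32127.

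Shen, Z., H. Yang and S. Zhang (2019). Nonlinear approximation via compositions. *Neural Networks* 119, 74–84.

Stéphanovitch, A., U. Tanielian, B. Cadre, N. Klutchnikoff and G. Biau (2022). Optimal 1-Wasserstein distance for WGANs. arXiv:2201.02824.

Sweeting, T. J. (1989). On conditional weak convergence. *Journal of Theoretical Probability* 2, 461–474.

Yang, Y., Z. Li and Y. Wang (2022). On the capacity of deep generative networks for approximating distributions. *Neural Networks* 145, 144–154.

[Z] Zhou, X., W. Su, C. Liu, Y. Jiao, X. Zhao and J. Huang (2022). Deep generative survival analysis: Nonparametric estimation of conditional survival function. arXiv:2205.09633.
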